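# A Gaussian Threshold for GAP Safe Screening of the Sparse-Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe screening rules discard a group of features once its dual constraint is known to be strict on a ball containing the dual solution. For the Sparse-Group Lasso, the GAP safe rule of Ndiaye, Fercoq, Gramfort and Salmon checks this through an upper bound, so it may wait for a much smaller ball than necessary. We determine how much of this loss can be recovered. When the constraint has slack $\sigma$ at the center of the ball, their test loses a factor of order $\sigma^{-2}$ on the radius. We give polynomial-time tests whose loss approaches an explicit constant $\kappa(\sigma)$, defined by the $\epsilon$-norm of a Gaussian variable and of order $\sigma^{-1}/\sqrt{\log(1/\sigma)}$. Under the Exponential Time Hypothesis, no polynomial-time test has loss below $\kappa(\sigma)$. Both results extend to hierarchical penalties.

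## 1 Introduction

In high dimension, sparse regression solvers spend most of their time on variables that vanish at the optimum. Safe screening rules (El Ghaoui et al., 2012) remove such variables early. They combine a *region* known to contain the dual solution with a *test* certifying that a dual constraint is strict on that region. GAP safe rules (Fercoq et al., 2015) use a ball whose radius is proportional to the square root of the duality gap.

For the Lasso the exact test on a ball has a closed form, and for the Group-Lasso it is a trust-region problem. For the Sparse-Group Lasso one must maximize the norm of a soft-thresholded vector over an ellipsoid. Ndiaye et al. (2016), like Wang and Ye (2014), replace the ellipsoid by an enclosing ball, and they propose hierarchical penalties as a next step. Later works have shrunk the regions (Yamada and Yamada, 2021) or covered more models, with tests based on the triangle inequality (Ndiaye et al., 2017; Dantas et al., 2021).

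When the ball is centered at the origin, the exact test is the $\ell_1$-penalized sparse PCA of Journée et al. (2010). For cardinality-constrained sparse PCA, Chan et al. (2016) rule out constant factors under the Small-Set Expansion hypothesis. Hardness is also known for the $2\to4$ norm (Barak et al., 2012) and for the distortion of a subspace (Bhattiprolu, 2026). These results suggest that some loss is unavoidable, but they do not say how much.

Here, we find the optimal loss of a polynomial-time test, for the usual group weights, every mixing parameter and every value of the slack. It improves on the loss of the existing test by slightly more than a square root. Gaussian constants are known to give the threshold for the $\ell_2\to\ell_1$ norm (Nesterov, 1998; Briët et al., 2015), which favors flat vectors. Our objective favors sparse vectors and has an arbitrary center, so both bounds need different arguments. The lower bound starts from a theorem of Harrow and Montanaro (2013).

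### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal B$ for the closed unit ball, and $\Pi_K$ for the projection on a closed convex set $K$. Soft-thresholding is $\mathcal S_\tau=\mathrm{Id}-\Pi_{[-\tau,\tau]^d}$. For a random vector, $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. The distance $W_2$ between two laws is the smallest $L^2$ distance over their couplings. The letter $\xi$ denotes a standard Gaussian variable or vector.

## 2 Convexity and complexity reminder

**Proposition 1** (see Bauschke and Combettes, 2011). *Let $K=-K$ be compact and convex. Then $\operatorname{dist}(\cdot,K)$ is convex, $1$-Lipschitz and zero at the origin. Its square is convex with gradient $2(\mathrm{Id}-\Pi_K)$, and $\operatorname{dist}^2(\cdot,K)-\|\cdot\|^2$ is concave.*

The Exponential Time Hypothesis (ETH) states that 3-SAT has no subexponential-time algorithm. All algorithms below are deterministic. For a Hermitian matrix $0\preceq M\preceq\mathrm{Id}$ on $\mathbb C^k\otimes\mathbb C^k$, let
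$$h(M)=\max_{\|x\|=\|y\|=1}(x\otimes y)^*M(x\otimes y).$$

**Theorem 1** (Harrow and Montanaro, 2013, Lemmas 6–7 and Section 4). *Assume ETH and fix $\gamma\in(0,1)$. No algorithm running in time polynomial in $k$, given the entries of $M$ to any inverse polynomial precision, distinguishes $h(M)=1$ from $h(M)\le\gamma$.*

## 3 Sphere tests for the Sparse-Group Lasso

### 3.1 Description of the screening problem

The primal objective is $P_\lambda(\beta)=\frac12\|y-\sum_gX_g\beta_g\|^2+\lambda\sum_g\Omega_g(\beta_g)$, and the dual objective is $D_\lambda(\theta)=\frac12\|y\|^2-\frac12\|y-\lambda\theta\|^2$. For any $\beta$ and any dual feasible $\theta_c$, the dual solution $\hat\theta$ lies in the *GAP safe sphere*, with center $\theta_c$ and radius $\sqrt{2(P_\lambda(\beta)-D_\lambda(\theta_c))}/\lambda$ (Ndiaye et al., 2016, Theorem 2).

We study one group and write $X=X_g\in\mathbb R^{n\times d}$, with $X\ne0$. The group consists of $N$ blocks of size $q$, so that $X=[X_1,\dots,X_N]$ and $d=Nq$. Its penalty is
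$$\Omega_g(\beta_g)=\sum_{i=1}^N\Omega_0(\beta_{g,i})+\omega\sqrt N\,\|\beta_g\|. \tag{1}$$
The norm $\Omega_0$ on $\mathbb R^q$ and the rational number $\omega>0$ are fixed, while $n$ and $N$ grow. Let $K_0$ be the dual unit ball of $\Omega_0$, let $R=\max_{z\in K_0}\|z\|$, and let $K=K_0^N$. We assume that $\Pi_{K_0}$ is computable to any precision in polynomial time.

**Remark 1.** The Sparse-Group Lasso with parameter $\tau\in(0,1)$ and the usual weight $w_g=\sqrt d$ is the case
$$q=1,\qquad K_0=[-\tau,\tau],\qquad R=\tau,\qquad\omega=1-\tau .$$
Taking a tree-structured norm for $\Omega_0$ (Jenatton et al., 2011; Wang and Ye, 2015) gives hierarchies of any fixed depth whose root has $N$ identical subtrees.

Set $\phi(\theta)=\operatorname{dist}(X^\top\theta,K)/\sqrt N$. The dual constraint of the group is $\phi(\theta)\le\omega$, and by Fermat's rule $\phi(\hat\theta)<\omega$ implies $\hat\beta_g=0$.

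**Definition 1.** For a center with $\phi(\theta_c)<\omega$, the *slack* and the *critical radius* are
$$\sigma_c=\sqrt{\omega^2-\phi(\theta_c)^2},\qquad r^\star=\min\{\|u\|:\phi(\theta_c+u)\ge\omega\}.$$

No safe rule based on $(X,\theta_c,r)$ alone can go beyond the critical radius.

**Proposition 2.** *For every $r>r^\star$, the ball with center $\theta_c$ and radius $r$ is a GAP safe sphere of a problem that has a solution with $\hat\beta_g\neq0$.*

This proof, and all others omitted from the main text, are in the Appendix.

**Definition 2.** A *sphere test* receives $(X,\theta_c,r)$ and either keeps or discards the group. It may discard only if $r<r^\star$. Its *loss at slack* $\sigma\in(0,\omega]$ is the infimum of the numbers $C$ such that it discards whenever $\sigma_c\ge\sigma$ and $Cr<r^\star$.

A test with loss $C$ may thus need a duality gap $C^2$ times smaller than the exact test does.

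### 3.2 Loss of closed-form tests

The following inequality separates the center from the displacement. It is what lets us treat all centers at once.

**Lemma 1.** *For all $c,z\in\mathbb R^d$,*
$$\tfrac12\big[\operatorname{dist}^2(c+z,K)+\operatorname{dist}^2(c-z,K)\big]\ge\operatorname{dist}^2(c,K)+\operatorname{dist}^2(z,K). \tag{2}$$
*Consequently,*
$$r^\star\|X\|\le(\sigma_c+R)\sqrt N. \tag{3}$$

The group-level test of Ndiaye et al. (2016, Theorem 1) discards when $\mathcal T_g<\omega\sqrt d$, where
$$\mathcal T_g=\begin{cases}\|\mathcal S_\tau(X^\top\theta_c)\|+r\|X\|&\text{if }\|X^\top\theta_c\|_\infty>\tau,\\(\|X^\top\theta_c\|_\infty+r\|X\|-\tau)_+&\text{otherwise.}\end{cases}$$

**Proposition 3.** *The loss of this test at slack $\sigma$ is exactly*
$$\frac{\sigma+\tau}{\omega-\sqrt{\omega^2-\sigma^2}},$$
*which is equivalent to $2\tau(1-\tau)/\sigma^2$ as $\sigma\to0$.*

One more matrix-vector product already changes the order of the loss.

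**Proposition 4.** *Let $S=X^\top\theta_c-\Pi_K(X^\top\theta_c)$. Discarding the group when*
$$2r\|XS\|+r^2\|X\|^2<N\sigma_c^2$$
*is a sphere test with loss at most $2+R/\sigma$.*

## 4 The Gaussian threshold

### 4.1 Main result

Call *Gaussian mixture* a random vector $Z=L_I\xi\in\mathbb R^q$, where the $L_i$ are finitely many $q\times q$ matrices and $I$ is a uniform index independent of $\xi$. Define
$$\kappa(\sigma)=\sup\Big\{\frac{\|Z\|_{L^2}}\sigma:\ Z\text{ a Gaussian mixture},\ \|\operatorname{dist}(Z,K_0)\|_{L^2}\le\sigma\Big\}. \tag{4}$$
Since $\|z\|-R\le\operatorname{dist}(z,K_0)\le\|z\|$, we have $1\le\kappa(\sigma)\le1+R/\sigma$. Since $\operatorname{dist}(tz,K_0)\le t\operatorname{dist}(z,K_0)$ for $t\in[0,1]$, the function $\kappa$ is non-increasing.

**Theorem 2** (Optimal loss). *Fix a penalty (1) and $\sigma\in(0,\omega]$.*

1. *For every $C>\kappa(\sigma)$, some polynomial-time sphere test has loss at most $C$ at slack $\sigma$.*
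2. *Under ETH, every polynomial-time sphere test has loss at least $\kappa(\sigma)$ at slack $\sigma$.*

*Proof.* The first claim combines Propositions 6 and 8 below. The second is deduced from Proposition 7 in the Appendix. ∎

### 4.2 Connection with the $\epsilon$-norm

Replace the sum by an expectation in the definition of Burdakov (1988). Then $\|\xi\|_\epsilon$ is the solution $\nu>0$ of $\mathbb E(|\xi|-(1-\epsilon)\nu)_+^2=(\epsilon\nu)^2$.

**Proposition 5.** *If $K_0=\tau\mathcal B\subset\mathbb R^q$, then $\kappa(\sigma)$ is the solution $\kappa$ of*
$$\mathbb E\big(\kappa\sigma\|\xi\|/\sqrt q-\tau\big)_+^2=\sigma^2 .$$
*In particular, for the Sparse-Group Lasso,*
$$\kappa(\sigma)=\frac1{\epsilon\|\xi\|_\epsilon}\quad\text{with }\epsilon=\frac\sigma{\sigma+\tau},\qquad\text{and}\qquad\kappa(\sigma)\underset{\sigma\to0}{\sim}\frac{\tau}{2\sigma\sqrt{\log(1/\sigma)}}.$$

Under ETH, no polynomial-time test therefore has bounded loss over all centers, and Proposition 4 is optimal up to a factor of order $\sqrt{\log(1/\sigma)}$. The table evaluates the formulas at $\tau=0.4$, the value selected in the climate experiment of Ndiaye et al. (2016).

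| Slack $\sigma$ | 0.6 | 0.3 | 0.1 | 0.03 |
|---|---|---|---|---|
| Loss of the existing test | 1.67 | 8.71 | 59.6 | 573 |
| Optimal loss $\kappa(\sigma)$ | 1.48 | 1.89 | 3.29 | 7.29 |

**Remark 2.** At $\theta_c=0$, $1/r^\star$ is the operator norm of $X^\top$ from $\ell_2$ to the dual norm of $\Omega_g$. Our hard instances for $\sigma=\omega$ have $\theta_c=0$. Hence $\kappa(\omega)$ is also the approximation threshold of this operator norm.

### 4.3 A test that reaches the threshold

Let $s_1\ge s_2\ge\cdots$ be the singular values of $X$, completed by zeros. For an integer $m\ge1$, put $\mu=s_{m+1}^2/N$ and
$$f(u)=\phi(\theta_c+u)^2-\phi(\theta_c)^2,\qquad\Psi_m(r)=\max_{\|p\|\le1}\big\{f(rp)+\mu r^2(1-\|p\|^2)\big\}. \tag{5}$$
The added term is nonnegative, and it makes the objective concave in all but $m$ directions. Such quadratic corrections come from global optimization (Androulakis et al., 1995). Searching a leading eigenspace (Papailiopoulos et al., 2013) and Gaussian rounding (d'Aspremont et al., 2014) have both been used for sparse PCA.

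**Proposition 6.** *Suppose that $\delta_m:=5(\omega+R)^2/(\sigma^2\sqrt m)<1$. Discarding the group when $\Psi_m(r)<\sigma_c^2$ is a sphere test with loss at most $\kappa(\sigma)/(1-\delta_m)$.*

**Remark 3.** This test is exact when $\operatorname{rank}X\le m$. The lower bound of Theorem 2 thus concerns large groups, and says nothing about groups of bounded size.

### 4.4 Hard designs

Consider a list of rational vectors in $\mathbb R^n$ that is invariant under negation. Let $a$ be uniform on the list, and set $Y_u=a^\top u$.

**Proposition 7** (Sparse or Gaussian). *Assume ETH and fix $\eta\in(0,1)$. No polynomial-time algorithm, given the list, accepts in case (S) and rejects in case (G):*

- **(S)** *Some $u\in\mathcal B$ has $\|Y_u\|_{L^2}\ge1-\eta$ and $\mathbb E|Y_u|\le\eta$.*
- **(G)** *For every $u\in\mathcal B$, there is $v\in[0,1]$ with $W_2(Y_u,\mathcal N(0,v))\le\eta$.*

In case (S), thresholding removes almost none of the energy of $Y_u$. In case (G), it removes about as much as it would from a Gaussian variable. The resulting ratio of critical radii approaches $\kappa(\sigma)$.

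## 5 Implementation

Let $E\subset\mathbb R^n$ be the span of the $m$ leading left singular vectors of $X$, with $E=\mathbb R^n$ if $n\le m$. It is computed once for the whole regularization path.

**Algorithm 1** (sphere test with tolerance $\delta$).

1. If $r\|X\|>2(\omega+R)\sqrt N$, keep the group.
2. For each point $e$ of a fine grid in $E\cap\mathcal B$, maximize the objective of (5) over $(e+E^\perp)\cap\mathcal B$ by projected gradient ascent.
3. Deduce an estimate $\widetilde\Psi\in[\Psi_m(r),\Psi_m(r)+\delta]$. Discard the group if $\widetilde\Psi<\sigma_c^2$.

**Proposition 8.** *Fix $m$ with $\delta_m<1$, and fix $\delta\in(0,\sigma^2)$. Given $E$ and the singular values, Algorithm 1 uses a number of products by $X$ and $X^\top$ and of projections that does not depend on $n$ or $N$. Its loss is at most $\kappa(\sigma)/[(1-\delta_m)(1-\delta/\sigma^2)]$.*

The size of the grid is exponential in $m$. Algorithm 1 serves to locate the threshold, whereas Proposition 4 is the test suited to a solver.

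## 6 Conclusion

The loss of the GAP safe test for the Sparse-Group Lasso can be reduced from order $\sigma^{-2}$ to any value above $\kappa(\sigma)$, and under ETH to no value below it. The $\epsilon$-norm, which was brought in to compute dual feasible points, thus also gives the limit of efficient screening on a sphere. Formula (4) gives the corresponding limit for the hierarchical penalties (1). We do not know whether ETH can be replaced by $\mathrm P\ne\mathrm{NP}$.

## Appendix A. Proofs for the tests

The function $f$ of (5) is convex with $f(0)=0$. Hence
$$f(tu)\ge tf(u)\qquad\text{for }t\ge1. \tag{6}$$
Moreover, $r^\star$ is the smallest norm of a vector $u$ with $f(u)\ge\sigma_c^2$, and $f\le\sigma_c^2$ on $r^\star\mathcal B$.

### Proof of Proposition 2

Take $\bar\theta$ with $\|\bar\theta-\theta_c\|=r^\star$ and $\phi(\bar\theta)=\omega$. Let $v=X^\top\bar\theta-\Pi_K(X^\top\bar\theta)$. This vector has norm $\omega\sqrt N$ and is normal to $K$ at $\Pi_K(X^\top\bar\theta)$. Therefore $X^\top\bar\theta\in\partial\Omega_g(tv)$ for all $t>0$.

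Consider the problem with this single group, $\lambda=1$ and $y=\bar\theta+tXv$. By Fermat's rule, $\beta=tv\ne0$ is a solution. Expanding the squares gives
$$P_1(\beta)-D_1(\theta_c)=\tfrac12(r^\star)^2+t\big(\Omega_g(v)-\theta_c^\top Xv\big).$$
The coefficient of $t$ is positive because $\phi(\theta_c)<\omega$. So the radius of the GAP safe sphere takes every value in $(r^\star,\infty)$. ∎

### Proof of Lemma 1

Let $p_\pm=\Pi_K(c\pm z)$. By the parallelogram law, the left side of (2) equals
$$\Big\|c-\frac{p_++p_-}2\Big\|^2+\Big\|z-\frac{p_+-p_-}2\Big\|^2 .$$
Both $(p_++p_-)/2$ and $(p_+-p_-)/2$ belong to $K$, which proves (2).

Now take $c=X^\top\theta_c$ and $z=r^\star X^\top u$, where $u$ is a leading left singular vector. The left side of (2) is at most $N\omega^2$, so $\operatorname{dist}(z,K)\le\sigma_c\sqrt N$. Since $K\subset R\sqrt N\mathcal B$, we get (3). ∎

### Proof of Proposition 3

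In both cases $\mathcal T_g\le\sqrt d\,\phi(\theta_c)+r\|X\|$. By (3), the test discards as soon as $r^\star/r$ exceeds
$$\frac{\sigma_c+\tau}{\omega-\phi(\theta_c)}=\frac{(\sigma_c+\tau)\big(\omega+\sqrt{\omega^2-\sigma_c^2}\big)}{\sigma_c^2}.$$
This is decreasing in $\sigma_c$, which gives the upper bound.

For the lower bound, let $n=2$. Take one column equal to $(1,0)^\top$, take $d-1$ columns equal to $(0,1)^\top$, and let $\theta_c=(\tau+\sqrt{d(\omega^2-\sigma^2)},0)^\top$. The slack is $\sigma$, and the test discards exactly when
$$r<\sqrt{d/(d-1)}\,\big(\omega-\sqrt{\omega^2-\sigma^2}\big).$$
As $d\to\infty$, $f(u)$ converges to $(|u_2|-\tau)_+^2$ uniformly on bounded sets. Hence $r^\star\to\sigma+\tau$. ∎

### Proof of Proposition 4

Proposition 1 gives
$$2(XS)^\top u\le Nf(u)\le2(XS)^\top u+\|X^\top u\|^2 .$$
The right inequality shows that the test is safe. The left one gives $2r^\star\|XS\|\le N\sigma_c^2$.

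Let $C=2+R/\sigma$. By (3), $r^\star\|X\|\le(C-1)\sigma_c\sqrt N$. If $Cr<r^\star$, then
$$2r\|XS\|+r^2\|X\|^2\le N\sigma_c^2\Big(\frac1C+\frac{(C-1)^2}{C^2}\Big)<N\sigma_c^2 .$$
So the group is discarded. ∎

### Proof of Proposition 5

The function $\psi(x)=(\sqrt x-\tau)_+^2$ is convex, since its derivative $(1-\tau/\sqrt x)_+$ is non-decreasing. Thus $\Sigma\mapsto\mathbb E\psi(\xi^\top\Sigma\xi)$ is convex on positive semidefinite matrices. It is also invariant under orthogonal conjugation.

Let $Z=L_I\xi$ and $V=\|Z\|_{L^2}$. Averaging $L_I^\top L_I$ over $I$ and over conjugations gives $(V^2/q)\mathrm{Id}$. By Jensen's inequality,
$$\mathbb E\operatorname{dist}^2(Z,K_0)\ge\mathbb E\big(V\|\xi\|/\sqrt q-\tau\big)_+^2,$$
with equality for $Z=V\xi/\sqrt q$. The right side increases continuously from $0$ to $\infty$ with $V$, which proves the first claim.

For $q=1$, dividing the equation by $(\kappa\sigma)^2$ gives the equation of $\|\xi\|_\epsilon$ with $\nu=1/(\epsilon\kappa)$. With $b=\tau/(\kappa\sigma)$, it reads $\mathbb E(|\xi|-b)_+^2=(\sigma b/\tau)^2$. As $\sigma\to0$ we have $b\to\infty$, and the logarithm of the left side is equivalent to $-b^2/2$. Hence $b^2\sim4\log(1/\sigma)$. ∎

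### Proof of Proposition 6

The test is safe because $\Psi_m(r)\ge\max_{r\mathcal B}f$.

Suppose that $\Psi_m(r)\ge\sigma_c^2$, and write $\kappa=\kappa(\sigma_c)\le\kappa(\sigma)$. We must show that $r^\star\le\kappa r/(1-\delta_m)$. This is clear if $\mu=0$ or $r^\star\le\kappa r$, so assume $\mu>0$ and $r^\star>\kappa r$.

Let $p$ attain the maximum in (5). Comparing with the point $0$ shows that $f(rp)\ge0$. Put $b=\sqrt{1-\|p\|^2}$, draw $\zeta\sim\mathcal N(0,\Pi_E/m)$, and set
$$U=\kappa r\,(p+b\zeta).$$

**Step 1: $\mathbb Ef(U)\ge\sigma_c^2$.** Let $Z=\kappa rb\,X_I^\top\zeta$, where $I$ is a uniform block. This vector has the law of a Gaussian mixture. The symmetry of $\zeta$, together with (2) and (6), gives
$$\mathbb Ef(U)\ge\kappa f(rp)+\mathbb E\operatorname{dist}^2(Z,K_0). \tag{7}$$
Define $x\ge0$ by $\|Z\|_{L^2}=\kappa\sigma_cx$. Then
$$\sigma_c^2x^2=r^2b^2\,\frac{s_1^2+\dots+s_m^2}{mN}\ge\mu r^2b^2 .$$
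Since $\Psi_m(r)\ge\sigma_c^2$, it follows that $f(rp)\ge\sigma_c^2(1-x^2)$.

If $x>1$, the last term of (7) exceeds $\sigma_c^2$ by (4), and Step 1 is proved. If $0<x\le1$, apply (4) to $x'Z/x$ and let $x'\downarrow1$. This gives $\|\operatorname{dist}(Z/x,K_0)\|_{L^2}\ge\sigma_c$. The distance is $1$-Lipschitz, so
$$\|\operatorname{dist}(Z,K_0)\|_{L^2}\ge\sigma_c\big(1-\kappa(1-x)\big)_+ .$$
This also holds for $x=0$, since $\kappa\ge1$. Substituting in (7),
$$\mathbb Ef(U)/\sigma_c^2\ge\kappa(1-x^2)+\big(1-\kappa(1-x)\big)_+^2 .$$
If $\kappa(1-x)\ge1$, the first term on the right is at least $1$. Otherwise the right side equals $1+\kappa(\kappa-1)(1-x)^2\ge1$.

**Step 2: $U$ is close to the ball $\kappa r\mathcal B$.** We have
$$\|p+b\zeta\|^2-1=2b\,p^\top\zeta+b^2(\|\zeta\|^2-1).$$
The two terms on the right are centered and uncorrelated. The second moment of their sum is therefore at most $(4b^2\|p\|^2+2b^4)/m\le2/m$. Hence $\Delta=(\|p+b\zeta\|-1)_+$ satisfies $\mathbb E\Delta^2\le2/m$.

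Let $\bar U$ be the projection of $U$ on $\kappa r\mathcal B$, so that $\|U-\bar U\|=\kappa r\Delta$. The function $\phi$ is $\|X\|/\sqrt N$-Lipschitz. Using $\kappa r<r^\star$ and (3), we get
$$\phi(\theta_c+U)\le\phi(\theta_c+\bar U)+(\omega+R)\Delta,\qquad\phi(\theta_c+\bar U)\le\omega .$$
Squaring and taking expectations,
$$\mathbb Ef(\bar U)\ge\mathbb Ef(U)-(\omega+R)^2\,\mathbb E(2\Delta+\Delta^2)\ge\sigma_c^2-\frac{5(\omega+R)^2}{\sqrt m}\ge(1-\delta_m)\sigma_c^2 .$$
So some $u\in\kappa r\mathcal B$ has $f(u)\ge(1-\delta_m)\sigma_c^2$. By (6), $f(u/(1-\delta_m))\ge\sigma_c^2$, which gives the bound on $r^\star$. ∎

### Proof of Proposition 8

If the algorithm stops at line 1, then $r>r^\star$ by (3). Otherwise the objective of (5) is $20(\omega+R)^2$-Lipschitz on $\mathcal B$.

By Proposition 1, this objective is the sum of a concave function and of $r^2p^\top(XX^\top/N-\mu\,\mathrm{Id})p$. It is therefore concave on each slice $e+E^\perp$. On a slice, projected gradient ascent reaches accuracy $\delta/4$ in $O((\omega+R)^4/\delta^2)$ steps.

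Rounding the coordinates of $\Pi_Ep$ toward zero, in an orthonormal basis of $E$, keeps $p$ in $\mathcal B$. So a grid whose size depends only on $m,\delta,\omega,R$ loses at most $\delta/4$. The rest of the tolerance absorbs numerical errors. In particular, $\Psi_m(r)$ is locally Lipschitz in $rX/\sqrt N$ for fixed $X^\top\theta_c$, so the singular value decomposition of a nearby matrix suffices.

If the group is kept at line 3, then $\Psi_m(r)\ge(1-\delta/\sigma^2)\sigma_c^2$. By (6), $\Psi_m(tr)\ge t\Psi_m(r)$ for $t\ge1$. Hence the test of Proposition 6 keeps the group at radius $r/(1-\delta/\sigma^2)$, and the bound on the loss follows. ∎

## Appendix B. Proofs for the lower bound

### Proof of Proposition 7

We reduce from Theorem 1 with $\gamma=1/20$. The fourth moment bounds in Steps 2 and 3 follow Harrow and Montanaro (2013) and Barak et al. (2012). We add control of a moment of order below $2$ in the case $h(M)=1$. It leaves room for a sum that is long enough to become Gaussian in one case and short enough to stay sparse in the other.

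**Step 1: a substitute for a complex Gaussian vector.** As $\alpha\downarrow0$,
$$\Gamma(2-\alpha)^{-2/\alpha}\to e^{2\Gamma'(2)}=2.329\ldots$$
Fix $\alpha\in(0,1/2)$ such that $\Gamma(2-\alpha)<2.3^{-\alpha/2}$.

For $\ell\ge4$, let $(\chi_{jl})_{j\le k,\,l\le\ell}$ be $\ell$-wise independent and uniform on $\{\pm1,\pm i\}$. The standard polynomial construction realizes them on a uniform sample space of size $(k\ell)^{O(\ell)}$. Define $\zeta\in\mathbb C^k$ by $\zeta_j=\ell^{-1/2}\sum_l\chi_{jl}$. Then $\mathbb E\zeta\zeta^*=\mathrm{Id}$. For Hermitian $B$, expanding the square gives
$$\mathbb E(\zeta^*B\zeta)^2=(\operatorname{tr}B)^2+\operatorname{tr}B^2-\frac1\ell\sum_jB_{jj}^2\le(\operatorname{tr}B)^2+\operatorname{tr}B^2. \tag{8}$$

We claim that some constant $\ell$ ensures
$$\mathbb E|\zeta^*x|^{2-2\alpha}\le2.3^{-\alpha/2}\qquad\text{for all $k$ and all unit }x\in\mathbb C^k. \tag{9}$$
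Consider any sequence of triples $(\ell,k,x)$ with $\ell\to\infty$. Under full independence, $\zeta^*x$ would be a sum of independent centered terms of modulus at most $\ell^{-1/2}$, with the covariance of a standard complex Gaussian. The central limit theorem and Khintchine's inequality would then give $\mathbb E|\zeta^*x|^{2j}\to j!$ for each $j$.

These moments are the same under $\ell$-wise independence once $\ell\ge2j$. The exponential law is determined by its moments, so $|\zeta^*x|^2$ converges to it in law. By uniform integrability, $\mathbb E|\zeta^*x|^{2-2\alpha}\to\Gamma(2-\alpha)$. This proves the claim, and we fix such an $\ell$.

**Step 2: a gap between moments.** Let $\zeta'$ be an independent copy of $\zeta$. Define the random linear form
$$Tu=(\zeta\otimes\zeta')^*Mu,\qquad u\in\mathbb C^k\otimes\mathbb C^k .$$

If $h(M)=1$, some unit product vector $u_0=x\otimes y$ satisfies $Mu_0=u_0$. Then $Tu_0=(\zeta^*x)(\zeta'^*y)$, and (9) gives
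$$\mathbb E|Tu_0|^2=1,\qquad\mathbb E|Tu_0|^{2-2\alpha}\le2.3^{-\alpha}.$$

If $h(M)\le1/20$, take a unit vector $u$ and view $Mu$ as a $k\times k$ matrix $A$. Then $Tu=\zeta^*A\overline{\zeta'}$ and $\operatorname{tr}A^*A\le1$. Since $M^2\preceq M$,
$$\|A\|^2=\max_{\|x\|=\|y\|=1}|(x\otimes y)^*Mu|^2\le h(M)\le1/20 .$$
Applying (8) first to $\zeta$ and then to $\overline{\zeta'}$,
$$\mathbb E|Tu|^4\le2\,\mathbb E\|A\overline{\zeta'}\|^4\le2(1+\|A\|^2)\le2.1 .$$

**Step 3: amplification.** Let $T_t$ be the tensor product of $t$ independent copies of $T$. In all cases, $\mathbb E|T_tu|^2=\|M^{\otimes t}u\|^2\le\|u\|^2$.

If $h(M)=1$, independence shows that $u=u_0^{\otimes t}$ satisfies
$$\mathbb E|T_tu|^2=1,\qquad\mathbb E|T_tu|^{2-2\alpha}\le2.3^{-\alpha t}. \tag{10}$$

If $h(M)\le1/20$, then every $u$ satisfies
$$\mathbb E|T_tu|^4\le2.1^t\|u\|^4. \tag{11}$$
Indeed, write $u=\sum_je_j\otimes u_j$ and condition on the last $t-1$ factors. Step 2 and the triangle inequality in $L^2$ give
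$$\mathbb E|T_tu|^4\le2.1\,\mathbb E\Big(\sum_j|T_{t-1}u_j|^2\Big)^2\le2.1\Big(\sum_j\big(\mathbb E|T_{t-1}u_j|^4\big)^{1/2}\Big)^2 ,$$
and (11) follows by induction.

**Step 4: summation.** Let $\chi$ be uniform on $\{\pm1,\pm i\}$ and independent of $T_t$. The variable $z=\sqrt2\operatorname{Re}(\chi T_tu)$ is real and symmetric. It satisfies $\mathbb Ez^2=\mathbb E|T_tu|^2$ and $|z|\le\sqrt2|T_tu|$. Take $J=\lceil2.2^t\rceil$ independent copies and set
$$Y_u=J^{-1/2}(z_1+\dots+z_J).$$
Identify $\mathbb C^{k^{2t}}$ with $\mathbb R^n$, where $n=2k^{2t}$. Then $Y_u=a^\top u$ for a symmetric random vector $a$. For fixed $t$, this vector is uniform on a list of size polynomial in $k$.

Suppose that $h(M)=1$, and take $u$ as in (10). Then $\mathbb EY_u^2=1$. Apply Jensen's inequality conditionally on the $|z_j|$, and then the subadditivity of $x\mapsto x^{1-\alpha}$:
$$\mathbb E|Y_u|^{2-2\alpha}\le\mathbb E\Big(\frac1J\sum_jz_j^2\Big)^{1-\alpha}\le J^\alpha\,\mathbb E|z|^{2-2\alpha}\le2\Big(\frac J{2.3^t}\Big)^{\alpha}.$$
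The bound tends to $0$ as $t\to\infty$. Since $2-2\alpha\ge1$, so does $\mathbb E|Y_u|$, uniformly in $M$.

Suppose that $h(M)\le1/20$ and $u\in\mathcal B$. Then $\mathbb EY_u^2\le1$, and (11) gives
$$\sum_{j=1}^J\mathbb E\big(z_j/\sqrt J\big)^4\le\frac{4\cdot2.1^t}J\longrightarrow0 .$$
From any sequence of such triples $(t,M,u)$ with $t\to\infty$, extract a subsequence along which $\mathbb EY_u^2\to v$. Then $Y_u\to\mathcal N(0,v)$ in law, by Lyapunov's theorem if $v>0$ and trivially if $v=0$. Convergence in law together with convergence of second moments is convergence in $W_2$. Hence $\min_{v\in[0,1]}W_2(Y_u,\mathcal N(0,v))\to0$, uniformly in $k$, $M$ and $u$.

We can therefore fix $t$, depending only on $\eta$, such that $h(M)=1$ implies (S) and $h(M)\le1/20$ implies (G), both with parameter $\eta/2$.

Finally, replace each vector of the list by a rational vector within distance $\eta/2$, preserving the symmetry. This changes $Y_u$ by at most $\eta/2$ for $u\in\mathcal B$. It requires $M$ only to inverse polynomial precision, because the coordinates of $a$ are polynomials of degree $t$ in the entries of $M$ and their conjugates, with polynomially bounded coefficients. ∎

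### Proof of Theorem 2, second claim

Suppose that a polynomial-time sphere test has loss less than $C$, where $C<\kappa(\sigma)$. Shrink a nearly optimal mixture in (4) slightly and round its matrices. This gives $Z=L_I\xi$, with rational $L_i$, such that
$$\|\operatorname{dist}(Z,K_0)\|_{L^2}<\sigma,\qquad V:=\|Z\|_{L^2}>C\sigma .$$
Fix a rational $r\in(\sigma/V,1/C)$, and let $\Lambda=\max_i\|L_i\|$.

**From scalars to blocks.** Given a list as in Proposition 7, draw $a_1,\dots,a_q$ and $I$ independently, and set
$$Z_u=L_I\,(a_1^\top u,\dots,a_q^\top u)^\top .$$

In case (G), for each $u\in\mathcal B$ we can couple $Z_u$ with $\sqrt vZ$ at $L^2$ distance at most $\Lambda\sqrt q\,\eta$. Since $v\le1$,
$$\|\operatorname{dist}(Z_u,K_0)\|_{L^2}\le\|\operatorname{dist}(Z,K_0)\|_{L^2}+\Lambda\sqrt q\,\eta .$$

In case (S), the variables $a_j^\top u$ are independent and centered. So the vector $u$ of that case has $\mathbb E\|Z_u\|^2\ge(1-\eta)^2V^2$ and $\mathbb E\|Z_u\|\le\Lambda q\eta$. Using $\operatorname{dist}^2(z,K_0)\ge\|z\|^2-2R\|z\|$,
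$$\mathbb E\operatorname{dist}^2(Z_{ru},K_0)\ge(1-\eta)^2r^2V^2-2Rr\Lambda q\eta .$$

As $rV>\sigma$, we can fix constants $\eta,\delta>0$ such that:

- in case (G), $\mathbb E\operatorname{dist}^2(Z_u,K_0)\le\sigma^2-3\delta$ for all $u\in\mathcal B$;
- in case (S), $\mathbb E\operatorname{dist}^2(Z_u,K_0)\ge\sigma^2+3\delta$ for some $u\in r\mathcal B$.

**The design.** Write $\theta=(s,u)\in\mathbb R\times\mathbb R^n$. For each outcome of $(I,a_1,\dots,a_q)$, let one block of $X^\top\theta$ be the corresponding value of $Z_u$. Add a last block equal to $se_1$. This defines a rational matrix $X$ of polynomial size, and
$$\phi(s,u)^2=\Big(1-\frac1N\Big)\mathbb E\operatorname{dist}^2(Z_u,K_0)+\frac1N\operatorname{dist}^2(se_1,K_0).$$
By repeating the list, we may assume that $2\omega/\sqrt N+1/N\le\delta$ and $(\sigma^2+3\delta)/N\le\delta$.

If $\sigma=\omega$, let $s_c=0$. Otherwise, find by bisection a rational $s_c$ with
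$$\omega^2-\sigma^2-\delta\le\frac1N\operatorname{dist}^2(s_ce_1,K_0)\le\omega^2-\sigma^2 .$$
The center $\theta_c=(s_c,0)$ has slack at least $\sigma$.

**Running the test on $(X,\theta_c,r)$.** In case (G), every $\theta$ within distance $1$ of $\theta_c$ satisfies
$$\phi(\theta)^2\le(\sigma^2-3\delta)+(\omega^2-\sigma^2)+\frac{2\omega}{\sqrt N}+\frac1N<\omega^2 .$$
Thus $r^\star>1>Cr$, and the test discards the group.

In case (S), some $u\in r\mathcal B$ satisfies
$$\phi(s_c,u)^2\ge(\sigma^2+2\delta)+(\omega^2-\sigma^2-\delta)>\omega^2 .$$
Thus $r^\star\le r$, and the test keeps the group.

The test therefore separates (S) from (G) in polynomial time, which contradicts Proposition 7. ∎
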